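\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathsf d}
\newcommand{\m}{\mathfrak m}
\newcommand{\J}{\mathcal J}
\newcommand{\sS}{\mathsf S}
\newcommand{\sC}{\mathsf C}
\newcommand{\sN}{\mathsf N}
\newcommand{\sn}{\mathsf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{First order convergence of null controls for stochastic fourth order
semi-discrete parabolic equations with Gevrey-in-time potentials}
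\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stochastic fourth order parabolic equation on an interval with
clamped ends, controlled in the drift on an interior subinterval and in the
diffusion everywhere, together with its finite difference semi-discretization
of mesh size $h$. The potential in the drift is deterministic, Lipschitz in
space, and Gevrey of order less than four in time. The noise coefficient is
random, has no time regularity, and is bounded with two space derivatives.
We prove that the discrete exact null controls of least energy converge to the
continuous one at the rate $h$, which is optimal for their piecewise constant
extensions. Penalizing the terminal state with a parameter $\eps$ adds at most
$C|\ln\eps|^{-3/2}$, so the $\phi$-null controls of Wang and Zhao also converge
at the rate $h$. The proof rests on a direct comparison of discrete and
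continuous null trajectories, with constants that are polynomial in the inverse
of the control time, and on a regularity theorem for the stochastic null control
of least energy.
\end{abstract}

\noindent{\bf Mathematics Subject Classification}. 93B05, 65M15, 60H15, 93C20.

\medskip
\noindent{\bf Key Words}. Stochastic fourth order parabolic equation,
semi-discretization, null control, Hilbert uniqueness method, error estimate.

\section{Introduction}

Fix $T>0$ and a real Brownian motion $W$ on a complete probability space. All
processes are progressively measurable for the augmented filtration of $W$, and
$L^2_{\mathbb F}(0,T;X)$ is the space of square integrable processes with values
in a Hilbert space $X$. Put $G=(0,1)$ and $G_0=(\ell_1,\ell_2)$, where
$0<\ell_1<\ell_2<1$, and let $\chi$ be the indicator of $G_0$. Let $X_0=L^2(G)$,
let $U_0$ be the subspace of functions vanishing outside $G_0$, and let
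$A_0=\partial_x^4$ with domain $H^4(G)\cap H_0^2(G)$. The continuous control
system is
\begin{equation}\label{cont}
dy+A_0y\,dt=(a_1y+u)\,dt+(a_2y+v)\,dW(t),\qquad y(0)=y_0\in X_0,
\end{equation}
with $(u,v)\in L^2_{\mathbb F}(0,T;U_0\times X_0)$. For bounded coefficients,
systems of this type are null controllable \cite{GCL,LW22}. For the stochastic
heat equation, the control $v$ cannot in general be dropped \cite{HL}. Among the
controls that achieve $y(T)=0$, exactly one minimizes the energy
$\|(u,v)\|^2=\E\int_0^T(|u|^2+|v|^2)\,dt$. It is the control selected by the
Hilbert uniqueness method, and we denote it by $\bu=(u,v)$.

To compute it, let $h=1/(N+1)$ and $\mathcal M=\{h,2h,\dots,Nh\}$. Let $X_h$ be
the space of functions on $\mathcal M$ with $|y|^2=h\sum_{\mathcal M}|y(x)|^2$,
and $U_h$ the subspace of those vanishing outside $G_0$. Set
$D_h^2y(x)=h^{-2}(y(x+h)-2y(x)+y(x-h))$ and $A_hy=D_h^4y$, with the convention
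$y(-h)=y(0)=y(1)=y(1+h)=0$. Let $I_h:X_h\to X_0$ be piecewise linear
interpolation. Evaluating the coefficients at the nodes gives the scheme studied
by Wang and Zhao \cite{WZ}:
\begin{equation}\label{disc}
dy+A_hy\,dt=(a_1y+u)\,dt+(a_2y+v)\,dW(t),\qquad y(0)=I_h^*y_0 .
\end{equation}
For $\eps>0$, let $\bu_{h,\eps}=(u_{h,\eps},v_{h,\eps})$ minimize
$\|(u,v)\|^2+\eps^{-1}\E|y(T)|^2$ over $L^2_{\mathbb F}(0,T;U_h\times X_h)$.
Let $\bu_{h,0}$ be the exact null control of least energy for \eqref{disc}. By
duality, the $\phi$-null controls constructed in \cite{WZ} are the
$\bu_{h,\eps}$ with $\eps=e^{-C/h}$.

Most work on such schemes concerns bounds for the controls. Uniform null
controllability of deterministic second order schemes was proved in
\cite{LZ,ABM}. Bounded controls with a small terminal state were obtained in
\cite{LT,BHL,BL}, then for fourth order equations in \cite{CLNP,BHPS} and for
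stochastic equations in \cite{Zhao,WZ}. Recently, L\"u and Wang proved uniform
exact null controllability of one-dimensional stochastic second order schemes
\cite{LWb}. They also obtained bounded controls for a large class of
deterministic fully discrete schemes, whose weak accumulation points are null
controls \cite{LWa}.

These results do not say how far the computed control is from $\bu$. The
question is delicate even without noise, because the dual problem is coercive
only in a very large space of terminal data \cite{MuZ,MiZ,Boyer}. This has led
to methods that approximate other, weighted, controls \cite{FM}, and to error
estimates with respect to the time step on a fixed mesh \cite{BHL}. The
obstacle is easy to describe. The consistency error of the scheme is
polynomially small, whereas removing an error made at time $T-\tau$ may cost
$e^{C\tau^{-1/3}}$. Balancing the two can only give a power of $1/|\ln h|$.

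We show that the controls nevertheless converge at the full order of the scheme.
Our assumptions, in force throughout the paper, are the following.
\begin{itemize}
\item[(H1)] $a_1$ is deterministic, and there are $B>0$ and $\varsigma\in(1,4)$
such that $|\partial_t^na_1(t)|_{W^{1,\infty}(G)}\le B^{n+1}n!^{\varsigma}$ for
all $n\ge0$ and all $t$ in a neighborhood of $[0,T]$.
\item[(H2)] $a_2$, $\partial_xa_2$ and $\partial_x^2a_2$ are bounded
progressively measurable random fields.
\end{itemize}
Let $\iota_h$ extend $u_{h,\eps}$ to $G_0$, and $v_{h,\eps}$ to $G$, by taking the
value at the nearest node of $\mathcal M\cap G_0$, respectively of $\mathcal M$.

\begin{theorem}\label{main}
There are $h_0,C>0$ such that, for all $h\le h_0$, $0\le\eps\le1/2$ and
$y_0\in L^2(G)$,
\begin{equation}\label{rate}
\|\iota_h\bu_{h,\eps}-\bu\|\le C\big(h+|\ln\eps|^{-3/2}\big)|y_0|,
\end{equation}
the last term in parentheses being zero if $\eps=0$. If $a_1=a_2=0$ and
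$y_0\ne0$, there is $c(y_0)>0$ such that the left side is at least $c(y_0)h$ for
all small $h$ and all $\eps$.
\end{theorem}

Constants denoted by $C$ or $c$ may change at each occurrence. They depend only
on $T$, $G_0$, $a_1$ and the bound in (H2), and $h$ is always assumed small.

\begin{remark}
The rate is $h$ whenever $\eps\le\exp(-ch^{-2/3})$. This covers the exact null
controls and the controls of \cite{WZ}. In that range the discrete energies
converge at the rate $h$, and the solution of \eqref{cont} driven by
$\iota_h\bu_{h,\eps}$ satisfies $\E|y(T)|^2\le Ch^2|y_0|^2$. The scheme is itself
only first order consistent, since $y(-h)=y(0)=0$ approximates a clamped end
located at $-h/2$.
\end{remark}

\begin{remark}
The bounds of \cite{WZ} hold for all bounded random coefficients. We do not
obtain a rate when $a_1$ is random or merely bounded in time, and we do not prove
that the logarithmic term in \eqref{rate} is optimal.
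\end{remark}

The first ingredient is the regularity of $\bu$. By martingale representation,
every $f\in L^2_{\mathbb F}(0,T;X)$ can be written as
\begin{equation}\label{mart}
f(t)=\bar f(t)+\int_0^tf^s(t)\,dW(s),\qquad
\E\int_0^T|f|^2dt=\|\bar f\|^2+\E\int_0^T\|f^s\|^2ds ,
\end{equation}
where $\bar f=\E f$ and $s\mapsto f^s\in L^2(s,T;X)$ is adapted. Conversely, every
such square integrable family defines a process. For a function of time,
$\|\cdot\|$ is the $L^2$ norm. Extending the function by zero, we put
\[
\Delta_\delta f=f(\cdot+\delta)-f,\qquad
[f]=\|f\|+\sup_{0<\delta\le1}\delta^{-1/2}\|\Delta_\delta f\|_{L^2(\R)} .
\]
Norms in $H^{3/8}=H^{3/8}(\R;X)$ also refer to this extension, so that
$\|f\|_{H^{3/8}}\le C[f]$.

\begin{theorem}\label{reg}
The control $\bu=(u,v)$ and its state $y$ satisfy, for $0<\delta\le T$,
\begin{gather*}
\E\int_0^T\big(|u|_{H^1(G_0)}^2+|v|_{H^1(G)}^2\big)dt+[\bar u]^2
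+\E\int_0^T[u^s]^2ds\le C|y_0|^2,\\
\E\int_{T-\delta}^T\big(|y|^2+|v|^2\big)dt\le C\delta^3|y_0|^2 .
\end{gather*}
\end{theorem}

The second ingredient is deterministic. Using a Gevrey cut-off, we regard $a_1$
as compactly supported in $t\in\R$. Let $a$ be a time translate of $a_1$, and let
$\alpha\in\{0,h\}$. A \emph{pair} on $(0,\tau)$ is an element $p=(Y,u)$ of the
Hilbert space $X_\alpha\times L^2(0,\tau;U_\alpha)$. Its \emph{trajectory} solves
\begin{equation}\label{det}
y'+A_\alpha y=ay+u,\qquad y(0)=Y .
\end{equation}
The pair is \emph{null} for $(A_\alpha,a)$ if $y(\tau)=0$, and \emph{dual} if it is
orthogonal to all null pairs.

Divide $G_0$ into as many equal cells as it contains nodes, and let
$J_h:U_h\to U_0$ assign to the $j$-th cell the value at the $j$-th node. The maps
$P:X_\alpha\to X_\beta$ and $Q:U_\alpha\to U_\beta$ are
\[
(P,Q)=(I_h,J_h),\ (I_h^*,J_h^*),\ (\mathrm{Id},\mathrm{Id})
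\quad\text{for}\quad(\alpha,\beta)=(h,0),\ (0,h),\ (0,0),
\]
respectively. We write $\J(Y,u)=(PY,Qu)$.

\begin{theorem}\label{comp}
Let $0<\tau\le T+1$, $|\theta|\le1$ and $\tilde a=a(\cdot+\theta)$. On $(0,\tau)$,
let $p=(Y,u)$ be null for $(A_\alpha,a)$ and $q=(g,\psi)$ be dual for
$(A_\beta,\tilde a)$. If $\{\alpha,\beta\}=\{0,h\}$, then
\begin{equation}\label{comp1}
|\la\J p,q\ra|\le C\big(h\tau^{-4/3}+|\theta|\tau^{-1/3}\big)\|p\|\|q\|
+Ch\min\big\{\|u\|_{H^{3/8}}\|\psi\|,\ \|u\|\|\psi\|_{H^{3/8}}\big\}.
\end{equation}
If $\alpha=\beta=0$, then
\begin{equation}\label{comp2}
|\la p,q\ra|\le C|\theta|\tau^{-1/3}\|p\|\|q\| .
\end{equation}
\end{theorem}

No factor $e^{C\tau^{-1/3}}$ appears here, for the following reason. A signal
$e^{-\lambda t}$ emitted from $G_0$ decays in space at the rate
$|\Im\lambda^{1/4}|$, and the cost of cancelling a source with this time
dependence grows with its distance to $G_0$ at exactly the same rate. The
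consistency error is produced by the trajectory, so the two exponentials cancel.
Discretization changes the rate by $O(h^2|\lambda|^{3/4})$. Since $3/4<1$, this
mismatch is absorbed by the multiplier $\exp(-Ch^2\lambda^{3/4})$, which is bounded
on a half-plane and therefore preserves the terminal constraint. This step is
specific to the fourth order: for the heat equation the exponent would be $3/2$.

Several tools are borrowed. Solving in the space direction with Gevrey data goes
back to Jones \cite{Jones} and to the flatness method \cite{MRR}. Exponential
dichotomies \cite{Henry} and cut-offs built by infinite convolution \cite{Hor}
are classical. A shifted elliptic problem was used in \cite{LWa} to compare
discrete and continuous states, and martingale representation was used in
\cite{LWb}, in another way, to lift deterministic controls. Lemma~\ref{shift}
follows the variational form of the difference quotient method \cite{Sav}.

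Section~2 collects the preliminary lemmas. Theorems~\ref{comp}, \ref{reg} and
\ref{main} are proved in Sections~3, 4 and 5, respectively.

\section{Some preliminary results}

All spaces are complexified. When $(\alpha,\beta)=(0,0)$, $h$ is just a small
parameter. We write $D_0=\partial_x$, and $\nabla$ for $\partial_x$ or the forward
difference quotient. On the grid, integrals and kernels refer to the measure
giving mass $h$ to each node. The $L^1$ norm in space is $|\cdot|_1$, and
$\dd(x)=\operatorname{dist}(x,G_0)$. We set
\[
\hat f(\lambda)=\int_\R e^{\lambda t}f(t)\,dt,\qquad k=\lambda^{1/4},\qquad
\|f\|_K=\int_\R e^{K|\omega|^{1/4}}|\hat f(i\omega)|\,d\omega ,
\]
with principal branches. Thus $\partial_t$ corresponds to $-\lambda$, and
$\|fg\|_K\le\|f\|_K\|g\|_K$. As $\varsigma<4$, the norms of
$W^{1,\infty}$-valued functions satisfy
\begin{equation}\label{gev}
\|a\|_K\le C_K,\qquad\|a-\tilde a\|_K\le C_K|\theta|\qquad\text{for every }K .
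\end{equation}

For $\Re\zeta>0$ let $\kappa_0(\zeta)=\zeta$ and
$\kappa_h(\zeta)=\frac2h\operatorname{arsinh}\frac{h\zeta}2$. Then
\[
E_\zeta(x)=\frac{e^{-\kappa_\alpha(\zeta)|x|}}{2\zeta(1+\alpha^2\zeta^2/4)^{1/2}}
\]
is a fundamental solution of $\zeta^2-D_\alpha^2$, and
$\kappa_h(\zeta)=\zeta(1+O(h^2|\zeta|^2))$ for $h|\zeta|\le1$.

\begin{lemma}\label{resolv}
There are $c_0\in(0,1)$ and $\mu_0\ge1$ with the following property. Let
$|\arg\mu|\le5\pi/9$, $|\mu|\ge\mu_0$ and $\nu=|\mu|^{1/4}\le c_0/h$. Put
$R_\alpha=(A_\alpha+\mu)^{-1}$, $\zeta_\pm=e^{\pm i\pi/4}\mu^{1/4}$ and
$\varkappa_\alpha=\min_\pm\Re\kappa_\alpha(\zeta_\pm)$. Then
$\varkappa_\alpha\ge\nu/3$, and the kernel of $R_\alpha$ satisfies
\begin{equation}\label{kern}
|r_\alpha(x,x')|\le C\nu^{-3}e^{-\varkappa_\alpha|x-x'|}.
\end{equation}
For $0\le\rho\le\nu/8$, $f\in X_\alpha$ and $u\in U_\alpha$,
\begin{gather}
|e^{\rho\dd}(PR_\alpha-R_\beta P)f|+|e^{\rho\dd}R_\beta(P-Q)u|
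\le Ch\nu^{-3}\big(|e^{\rho\dd}f|+|u|\big),\label{R2}\\
|e^{\rho\dd}(PR_\alpha-R_\beta P)f|_1
\le C\big(h^2\nu^{-2}+h\nu^{-7/2}\big)|e^{\rho\dd}f| .\label{R1}
\end{gather}
If $\rho=0$, then \eqref{R2} also holds for $\nu>c_0/h$.
\end{lemma}

\begin{proof}
We have $\Re\zeta_\pm\ge\nu\cos(7\pi/18)$ and $\cos(7\pi/18)>1/3$, so
$\varkappa_\alpha\ge\nu/3$ for small $c_0$. The function $r_\alpha(\cdot,x')$ is the
sum of $(E_{\zeta_+}-E_{\zeta_-})(\cdot-x')/(\zeta_-^2-\zeta_+^2)$ and of a
combination of the four functions $e^{-\kappa_\alpha(\zeta_\pm)x}$,
$e^{-\kappa_\alpha(\zeta_\pm)(1-x)}$. The coefficients are determined by requiring
that, at each end, the value and $\nu^{-1}$ times the outward derivative (or
difference quotient) vanish.

For $\alpha=0$, the two diagonal blocks of this $4\times4$ system have rows
$(1,1)$ and $(\zeta_+/\nu,\zeta_-/\nu)$, so they are uniformly invertible. The
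off-diagonal blocks are $O(e^{-\varkappa_\alpha})$. The right sides are
$O(\nu^{-3}e^{-\varkappa_\alpha x'})$ at $0$ and
$O(\nu^{-3}e^{-\varkappa_\alpha(1-x')})$ at $1$. Passing from $\alpha=0$ to
$\alpha=h$ changes each of these entries by at most $Ch\nu$ times its bound, with
$\nu/4$ in place of $\varkappa_\alpha$. For small $c_0$ and large $\mu_0$ we obtain
\eqref{kern} and, at the nodes,
\begin{equation}\label{kdiff}
|r_h-r_0|\le Ch^2\nu^{-1}e^{-\nu|x-x'|/4}
+Ch\nu^{-2}\big(e^{-\nu(x+x')/4}+e^{-\nu(2-x-x')/4}\big).
\end{equation}
The same formula bounds the derivatives of $r_0$ of order $j\le2$ by
$C\nu^{j-3}e^{-\nu|x-x'|/4}$.

The kernel of $I_h^*R_0-R_hI_h^*$ is a symmetric local average of $r_0$ in $x$,
minus the linear interpolant of $r_h$ in $x'$. Both operations are second order
accurate, so this kernel obeys the bound \eqref{kdiff}. The kernel of
$I_hR_h-R_0I_h$ is minus its transpose. The weight contributes at most
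$e^{\nu|x-x'|/8}$. With this factor, the first term of \eqref{kdiff} has norm
$O(h^2\nu^{-2})$ on $L^2$. The second has norm $O(h\nu^{-3})$ on $L^2$ and
$O(h\nu^{-7/2})$ from $L^2$ to $L^1$.

Each cell in the definition of $J_h$ has length $h(1+O(h))$ and lies within $Ch$
of its node. Hence the kernel of $R_\beta(P-Q)$ is
$O(h\nu^{-2}e^{-\nu|x-x'|/4})$. This proves \eqref{R2} and \eqref{R1}. The last
assertion follows from $\|R_\alpha\|\le C\nu^{-4}$.
\end{proof}

Let $\sn_k$ solve $(D_\alpha^2+k^2)\sn_k=0$ with $\sn_k(0)=0$ and
$\nabla\sn_k(0)=1$. The growth rate $\gamma_\alpha\ge0$ of the exponential solutions
of this equation is given by
\[
\gamma_0=|\Im k|,\qquad\cosh(h\gamma_h)=|1-h^2k^2/4|+h^2|k|^2/4 .
\]
For all complex $k$ we have $\gamma_\alpha\le|k|$ and
$|\sn_k(x)|\le xe^{\gamma_\alpha x}$ for $x\ge0$. On the grid, the latter follows
from $\sinh(nz)/\sinh z=\sum_{j=0}^{n-1}e^{(n-1-2j)z}$.

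Now let $\Re\lambda\ge1$. The formula for $\cosh(h\Re\kappa_h(k))$ is the one above
with $1+h^2k^2/4$, so $\gamma_\alpha\le\Re\kappa_\alpha(k)$. Also
$|\gamma_h-\gamma_0|\le K_0h^2|k|^3$, by Taylor expansion if $h|k|\le1$ and trivially
otherwise. We take $K_0\ge c_0^{-2}$ and put $\gamma=(\gamma_0-K_0h^2|k|^3)_+$. Then
\begin{equation}\label{gam}
\gamma\le\gamma_\alpha\le\gamma+2K_0h^2|k|^3,\qquad\gamma=0\ \text{ if }h|k|\ge c_0 .
\end{equation}
The functions $\gamma,\gamma_0,\gamma_h$ are $\frac14$-H\"older in $\lambda$, uniformly
in $h$. Indeed, the first two are Lipschitz in $k$, and $\operatorname{arcosh}$ is
$\frac12$-H\"older.

The next lemma cancels a source by a control, at the exact exponential cost.

\begin{lemma}\label{solver}
There are operators $\sS(\lambda):X_\alpha\to D(A_\alpha)$ and
$\sC(\lambda):X_\alpha\to U_\alpha$, holomorphic for $\Re\lambda\ge1$, such that
$(A_\alpha-\lambda)\sS f=f+\sC f$. With $\varpi=|k|^2(1+h|k|)^4$, they satisfy
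\begin{equation}\label{S1}
|e^{\gamma_\alpha\dd}(1-\chi)\sS f|\le C|k|^{-2}|e^{\gamma_\alpha\dd}f|,\qquad
|k|^4|\sS f|+|\sC f|\le C\varpi|e^{\gamma_\alpha\dd}f| .
\end{equation}
If $\alpha|k|\le1$, then moreover
\begin{equation}\label{S2}
|\sS f(x)|\le C|k|^{-3}e^{-\gamma_\alpha\operatorname{dist}(x,\partial G_0)}
|e^{\gamma_\alpha\dd}f|_1,\qquad
|\sC f|\le|f|+C|k|^{1/2}|e^{\gamma_\alpha\dd}f|_1 .
\end{equation}
\end{lemma}

\begin{proof}
For $f\in U_\alpha$ take $\sS f=0$ and $\sC f=-f$. By linearity and symmetry, it
remains to treat $f$ supported in $x\le\ell_1$. Put $\kappa=\kappa_\alpha(k)$. Let
$\mathsf c=\sn_k'+k\sn_k$ if $\alpha=0$, and
$\mathsf c=\nabla\sn_k+h^{-1}(1-e^{-\kappa h})\sn_k$ if $\alpha=h$. Then
$e^{\kappa x}-\mathsf c(x)$ satisfies both boundary conditions at the left end.
Since $D_\alpha^4-\lambda=(D_\alpha^2-k^2)(D_\alpha^2+k^2)$, the kernel
\[
\mathsf g(x,x')=-\frac1{2k^2}\Big(E_k(x-x')+\sn_k(x-x')1_{x>x'}
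-E_k(x')\mathsf c(x)\Big)
\]
gives a solution $w=\int\mathsf g(\cdot,x')f(x')\,dx'$ of $(D_\alpha^4-\lambda)w=f$
that satisfies those conditions. Choose a smooth $\eta$ equal to $1$ near
$(-\infty,\ell_1]$ and to $0$ near $[\ell_2,\infty)$, and define
\[
\Theta=\eta\Big(1-\big(1-e^{-3k(x-\ell_1-2\alpha)_+}\big)^4\Big),\qquad
\sS f=\Theta w,\qquad\sC f=[D_\alpha^4,\Theta]w .
\]
These operators are holomorphic, $\sC f\in U_\alpha$, and the required identity holds.

Suppose $\alpha|k|\le1$. Then
$|\nabla_x^j\mathsf g|\le C|k|^{j-3}e^{\gamma_\alpha(x-x')}$ for $j\le3$. Here we use
$\gamma_\alpha\le\Re\kappa$ and, for $j=2,3$, the identity
$D_\alpha^2(E_k+\sn_k1_{x>0})=k^2(E_k-\sn_k1_{x>0})$. Therefore
\[
|\nabla^jw(x)|\le C|k|^{j-3}e^{\gamma_\alpha(x-\ell_1)}|e^{\gamma_\alpha\dd}f|_1
\quad(j\le3),\qquad
|\nabla^j\Theta|\le C|k|^je^{-2|k|(x-\ell_1)_+}\quad(j\le4).
\]
Leibniz' rule gives \eqref{S2}, and \eqref{S1} follows.

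Suppose $\alpha=h$ and $h|k|>1$. We have
$|E_k(x)|\le|k|^{-1}e^{-\gamma_h|x|}$ and
$|\mathsf c(x)|\le Ch^{-1}e^{\gamma_hx}\le C|k|e^{\gamma_hx}$ for $x\ge0$. Hence
$|\mathsf g|\le C|k|^{-2}e^{\gamma_h(x-x')}$, which gives the first bound in
\eqref{S1}. The second follows from
$|\Theta|e^{\gamma_h(x-\ell_1)}\le Ce^{2h\gamma_h}\le C(h|k|)^4$ and
$\|A_h-\lambda\|\le C|k|^4$.
\end{proof}

We can now pass from one equation to the other at a fixed $\lambda$. For
$(y,u)\in D(A_\alpha)\times U_\alpha$ put
\[
\sN=\sN(\lambda;y,u)=|k|^{-1/2}|e^{\gamma\dd}A_\alpha y|+|k|^{7/2}|e^{\gamma\dd}y|+|u|,
\qquad\m(\lambda)=e^{-K_1h^2\lambda^{3/4}} .
\]
Since $\Re\lambda^{3/4}\ge|k|^3/3$, a large fixed $K_1$ ensures that
\begin{equation}\label{filt}
|1-\m|\le Ch|k|^{3/2},\qquad\varpi e^{\gamma_\beta\dd}|\m|\le C|k|^2e^{\gamma\dd}.
\end{equation}

\begin{lemma}\label{transfer}
If $K_1$ is large enough, there is a linear map
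$(y,u)\mapsto(w,b)\in D(A_\beta)\times U_\beta$, holomorphic for $\Re\lambda\ge\mu_0$
and of norm at most $Ce^{C|k|}|\m|$, such that
\begin{equation}\label{inter}
(A_\beta-\lambda)w-b=\m P\big((A_\alpha-\lambda)y-u\big).
\end{equation}
The differences $e_1=w-\m Py$ and $e_2=b-\m Qu$ vanish if $\alpha=\beta=0$, and
always satisfy
\begin{equation}\label{err}
|k|^{3/2}\varpi|e^{\gamma_\beta\dd}e_1|+|k|^{7/2}(1+\gamma_0)^{1/2}|e_1|+|e_2|
\le Ch|k|^{3/2}\sN .
\end{equation}
\end{lemma}

\begin{proof}
Take $\mu=8^4\lambda$ and define
\[
y_1=R_\beta\big(P(A_\alpha+\mu)y-(P-Q)u\big),\qquad F=(\lambda+\mu)(Py-y_1).
\]
Then $(A_\beta-\lambda)y_1=P((A_\alpha-\lambda)y-u)+Qu+F$. With $\sS,\sC$ associated
with $A_\beta$, the choice $w=\m(y_1-\sS F)$, $b=\m(Qu-\sC F)$ gives \eqref{inter}.
Note that
\[
Py-y_1=(PR_\alpha-R_\beta P)(A_\alpha+\mu)y+R_\beta(P-Q)u .
\]
If $8h|k|\le c_0$, Lemma~\ref{resolv} with $\rho=\gamma_\beta$ and \eqref{gam} yield
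\[
|e^{\gamma_\beta\dd}F|+|k|^{1/2}|e^{\gamma_\beta\dd}F|_1
\le C\big(h|k|^{3/2}+h^2|k|^3\big)e^{2K_0h^2|k|^3}\sN .
\]
By \eqref{S2} and \eqref{gam}, the left side of \eqref{err} is then at most
$Ch|k|^{3/2}e^{Ch^2|k|^3}|\m|\sN$. If $8h|k|>c_0$, it is at most $Ce^{C|k|}|\m|\sN$ by
\eqref{S1}, and in this range $1\le|k|\le Ch^2|k|^3$. These constants do not depend
on $K_1$, so a large $K_1$ gives \eqref{err}.
\end{proof}

We turn to the evolution equation. The Dirichlet eigenvalues $m_j$ of
$-D_\alpha^2$ are $(j\pi)^2$ or $4h^{-2}\sin^2(j\pi h/2)$. They satisfy $m_j\ge4j^2$ and
$m_{j+1}-m_j\ge4$. The counting functions of $A_\alpha$ and of the sequence $(m_j^2)$
differ by at most two: the matrices differ by rank two, and the form domains by
codimension two. So, for $L\ge1$, $A_\alpha$ has at most $CL^{1/4}$ eigenvalues below
$L$, and at most $CL^{1/2}$ in any interval of length $L$.

Put $M=1+4\sup|a_1|$. By the last bound, we can choose
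$-M=\sigma_0<\sigma_1<\cdots$ at distance at least $M$ from the spectra of $A_0$ and
$A_h$, with $1\le\sigma_{n+1}-\sigma_n\le M'$ and $M'$ independent of $h$. The operator
$\partial_t+A_\alpha-\sigma_n$ on $\R$ has a Green function of norm at most
$e^{-M|t|}$. By a Neumann series, if $e^{\sigma_nt}f\in L^2$ or $f=Y\delta_0$, the
equation $y'+A_\alpha y=ay+f$ has a unique solution $y=\Gamma_nf$ with
$e^{\sigma_nt}y\in L^2(\R;X_\alpha)$. The $L^2$ and $L^\infty$ norms of
$e^{\sigma_nt}\Gamma_n(Y\delta_0)$ are at most $C|Y|$. The operator $\Gamma_0$ solves
forward in time.

\begin{lemma}\label{layers}
The function $y_n=(\Gamma_n-\Gamma_{n+1})(Y\delta_0)$ solves $y_n'+A_\alpha y_n=ay_n$ on
$\R$, and is zero unless $A_\alpha$ has an eigenvalue in $(\sigma_n,\sigma_{n+1})$. For
$t\ge0$ we have $y_n=e^{-\sigma_nt}w_n$, where $w_n\in H^1(\R;D(A_\alpha))$ and
\[
\|w_n\|_K+(1+|\sigma_n|)^{-1}\|A_\alpha w_n\|_K\le C_K|Y|\qquad\text{for every }K .
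\]
\end{lemma}

\begin{proof}
The Dirac masses cancel. If there is no such eigenvalue, the two Neumann series
agree term by term. Let $\varphi=(1+e^{-M't})^{-1}$ and
$w=\varphi e^{\sigma_nt}y_n$. Then $\|w\|\le C|Y|$ and
$w'+(A_\alpha-\sigma_n)w=Vw$, where $V=a+\varphi'/\varphi$ satisfies
$|\partial_t^jV|\le B_1^{j+1}j!^\varsigma$ for some $B_1$. Since $A_\alpha$ is
self-adjoint, Plancherel's theorem gives $\|w^{(j+1)}\|\le\|(Vw)^{(j)}\|$. By Leibniz'
rule and induction, $\|w^{(j)}\|\le(2B_1)^jj!^\varsigma\|w\|$. The equation gives
similar bounds for $(1+|\sigma_n|)^{-1}A_\alpha w$. Let $w_n$ be $w/\varphi$ times a
Gevrey cut-off equal to $0$ for $t\le-1$ and to $1$ for $t\ge0$. The estimate
follows because $\varsigma<4$.
\end{proof}

\begin{lemma}\label{fast}
For $0<\tau\le T+1$ there is a linear map $Y\mapsto u_Y\in H_0^1(0,\tau;U_\alpha)$ such
that $(Y,u_Y)$ is null and $\|u_Y\|_{H^1}\le Ce^{C\tau^{-1/3}}|Y|$.
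\end{lemma}

\begin{proof}
Let $\varrho$ be the convolution of the uniform probability densities on
$[0,B_2j^{-4}]$ for all $j>j_0=\lceil(B_2/\tau)^{1/3}\rceil$. It is supported in
$[0,\tau]$. Counting the factors with $B_2j^{-4}|\lambda|\ge4$ gives
\[
|\hat\varrho(\lambda)|\le C\,2^{\,j_0-(B_2|\lambda|/4)^{1/4}}\qquad(\Re\lambda\le M).
\]
The uncontrolled trajectory is $y^0=\sum_{n\ge0}y_n$ for $t>0$. For a large fixed
$B_2$, the function $f=\varrho y^0$ therefore satisfies
$\|f\|_3\le\sum_n\|\varrho e^{-\sigma_nt}\|_3\|w_n\|_3\le Ce^{C\tau^{-1/3}}|Y|$.

The fundamental solution $(2k^2)^{-1}(\sn_{ik}-\sn_k)1_{x>0}$ of $D_\alpha^4-\lambda$ is
entire in $\lambda$ and bounded by $Ce^{|k|x}$ for $x\le2$. Let $\mathsf V$ be
convolution in $x$ with it, acting as a multiplier in time. We solve
$w_L=\mathsf V(f+aw_L)$ by iteration, using
\[
\|(\mathsf VF)(\cdot,x)\|_{3-x}\le C\int_{0<x'<x}\|F(\cdot,x')\|_{3-x'}\,dx'
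\]
and \eqref{gev}. This Volterra iteration converges, and
$\sup_x\|w_L(\cdot,x)\|_1\le C\|f\|_3$. By the Paley--Wiener theorem, every iterate is
supported in $0\le t\le\tau$. Thus $w_L$ has this support, has zero Cauchy data at the
left end, and solves $w_L'+D_\alpha^4w_L=aw_L+f$. Integrating the equation in $x$
bounds $\nabla^jw_L$, $j\le3$, in $H^1(\R;L^2)$ by $C\|f\|_3$.

Construct $w_R$ in the same way from the right end. With $\eta$ as in
Lemma~\ref{solver}, the function
$(1-\int_0^t\varrho)y^0+\eta w_L+(1-\eta)w_R$ is the trajectory of the null pair with
control $u_Y=[D_\alpha^4,\eta](w_L-w_R)$.
\end{proof}

\begin{lemma}\label{dual}
Let $0<\tau\le T+1$. Every dual pair $q=(g,\psi)$ equals $(z(0),\chi z)$ for a
solution of $-z'+A_\alpha z=az$ on $(-\infty,\tau)$. If $C_1$ is a large constant and
$\Lambda$ is the first $\sigma_n\ge C_1\tau^{-4/3}$, then
\begin{equation}\label{zb}
|z(t)|+\Lambda^{-1}|A_\alpha z(t)|+\Lambda^{-2}|A_\alpha z'(t)|\le Ce^{\Lambda t}\|q\|,
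\qquad0\le t\le\tau/2 .
\end{equation}
In particular, if $\alpha=0$, then $g\in D(A_0)$ and
$|g|_{H^j}\le C\tau^{-j/3}\|q\|$ for $j\le4$.
\end{lemma}

\begin{proof}
Dual pairs form the closure of the range of the adjoint of $p\mapsto y(\tau)$. This
range consists of the pairs $(z(0),\chi z)$ with $z(\tau)\in X_\alpha$. For these,
Lemma~\ref{fast} on $(t,\tau)$ gives
$|z(t)|\le Ce^{C(\tau-t)^{-1/3}}\|\psi\|$ for $0\le t<\tau$, so we may pass to the limit.

For large $C_1$, the function $Z=e^{-\Lambda t}z$ satisfies $|Z(3\tau/4)|\le C\|q\|$ and
$Z'=(A_\alpha-\Lambda)Z-aZ$. Integrate the modes below $\Lambda$ from $0$, and those
above $\Lambda$ from $3\tau/4$. On $[0,3\tau/4]$ this gives
$\sup|Z|\le C\|q\|+\frac12\sup|Z|$. The other bounds in \eqref{zb} follow by
parabolic smoothing on intervals of length $1/\Lambda\le\tau/4$, since $a$ is smooth
in time.
\end{proof}

\section{Proof of the comparison estimate}

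\begin{proof}[Proof of Theorem~\ref{comp}]
\emph{Step 1.} We first record two facts about multipliers in time.

Call a weight $\rho(\lambda,x)$ \emph{moderate} if
$\rho(\lambda,x)\le Ce^{C|\lambda-\lambda'|^{1/4}}\rho(\lambda',x)$ whenever
$\Re\lambda=\Re\lambda'\ge1$. Powers of $|k|$, $\varpi$, $e^{\gamma\dd}$,
$e^{\gamma_\beta\dd}$ and their products are moderate, uniformly in $h$. On a vertical
line, multiplication by $a$ becomes convolution with $\hat a$. By \eqref{gev}, it is
bounded for the norms $\|\rho\hat f\|_{L^r}$, $r=1,2$, uniformly with respect to the
line. Let $\sS,\sC$ be associated with $A_\beta$. By \eqref{S1}, we can fix
$\sigma_*=\sigma_{n_0}\in[\mu_0,C]$ so that
\begin{equation}\label{small}
(1-\chi)\tilde a\sS\ \text{ has norm at most }\tfrac12\text{ for }
\|\varpi e^{\gamma_\beta\dd}\hat f\|_{L^r}\text{ on every line }\Re\lambda\ge\sigma_* .
\end{equation}

Call $f$ \emph{regular} on the line $\Re\lambda=\sigma\ge\sigma_*$ if
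$\|e^{\sigma t}f\|_K<\infty$ for all $K$. Let $\mathsf B(\lambda)$ be holomorphic and
$O(e^{C|k|})$ for $\Re\lambda\ge\sigma_*$. Both $\mathsf B$ and $a$ preserve regularity.
By Cauchy's theorem, $e^{-\epsilon\lambda^{3/4}}\mathsf B(\lambda)$ is, for $\epsilon>0$,
the transform of a kernel supported in $t\le0$, the same on all these lines. Letting
$\epsilon\to0$ gives the following property.
\begin{itemize}
\item[(L)] If finitely many functions, each regular on its own line, have a sum that
vanishes for $t>t_0$, then so does the sum of their images under $\mathsf B$.
\end{itemize}
For the multiplier $\m\mathsf B$, it is enough that $e^{\sigma t}f\in L^2$, and the
images are regular.

\emph{Step 2.} We remove the rapidly decaying part of the trajectory.

Let $z$ and $\Lambda$ be given by Lemma~\ref{dual} for $q$, with $C_1$ so large that
$\Lambda\ge\sigma_*$. Let $\sigma_{n_1}$ be the first $\sigma_n\ge8\Lambda$. For $t>0$,
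$\Gamma_{n_1}(Y\delta_0)$ is an uncontrolled trajectory of size at most
$Ce^{-8\Lambda t}|Y|$. Steer it to zero during $(\tau/4,\tau/2)$ by
Lemma~\ref{fast}. For large $C_1$, this gives a null pair
$p^\sharp=(Y^\sharp,u^\sharp)$ whose trajectory $y^\sharp$ vanishes for $t\ge\tau/2$,
with
\[
|y^\sharp(t)|\le Ce^{-2\Lambda t}|Y|,\qquad\|u^\sharp\|_{H^1}\le Ce^{-\Lambda\tau}|Y| .
\]
Take $\mu=\Lambda$ in Lemma~\ref{resolv}, and put $\mathcal E=PR_\alpha-R_\beta P$ and
$z_1=(A_\beta+\Lambda)z$. Then
\[
\frac d{dt}\la Py^\sharp,z\ra=\la Qu^\sharp,z\ra+\la R_\beta(P-Q)u^\sharp,z_1\ra
+\la(Pa-\tilde aP)y^\sharp,z\ra+\la\mathcal E(A_\alpha+\Lambda)y^\sharp,z_1\ra .
\]
In the last term write
$(A_\alpha+\Lambda)y^\sharp=-(y^\sharp)'+(a+\Lambda)y^\sharp+u^\sharp$. Integrate over
$(0,\tau/2)$, moving the time derivative onto $z_1$. The operators $\mathcal E$ and
$R_\beta(P-Q)$ have norm $O(h\Lambda^{-3/4})$, and $\|Pa-\tilde aP\|\le C(h+|\theta|)$.
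With \eqref{zb} we obtain
\begin{equation}\label{sharp}
|\la\J p^\sharp,q\ra|\le C\big(h\Lambda^{1/4}+|\theta|\big)|Y|\|q\| .
\end{equation}

\emph{Step 3.} We split the remaining trajectory into pieces, each attached to a line.

Extended by zero, the trajectory $y$ of $p$ equals $\Gamma_{n_0}(Y\delta_0+u)$, by
uniqueness. For the same reason,
$1_{t>0}(y^\sharp-\Gamma_{n_1}(Y\delta_0))=\Gamma_{n_0}u^\sharp$. Hence
\begin{equation}\label{split}
y-y^\sharp=\Gamma_{n_0}u+\Gamma_{n_0}(-u^\sharp)+\sum_{n_0\le n<n_1}e^{-\sigma_nt}w_n,
\qquad t>0 .
\end{equation}
Write $(y_*,u_*)$ for a term on the right together with its control. It is defined
on $\R$ and solves $y_*'+A_\alpha y_*=ay_*+u_*$ for $t>0$. Put
$\sN=\sN(\lambda;\hat y_*,\hat u_*)$.

The terms $(e^{-\sigma_nt}w_n,0)$ will be called \emph{layers}. At most
$C\Lambda^{1/4}$ of them are nonzero. On the line $\lambda=\sigma_n+i\omega$ we have
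$\gamma\le C|\omega|^{1/4}$, so Lemma~\ref{layers} gives, for each fixed real $j$,
\begin{equation}\label{Nlayer}
\big\||k|^j\sN\big\|_{L^1}\le C\sigma_n^{j/4+7/8}|Y| .
\end{equation}

The first two terms are considered on $\Re\lambda=\sigma_*$. We claim that there
\begin{equation}\label{Nline}
\big\||k|^4\hat y_*\big\|_{L^2}+\|\sN\|_{L^2}\le C\|u_*\|,\qquad
\big\||k|^{3/2}\sN\big\|_{L^2}\le C\|u_*\|_{H^{3/8}} .
\end{equation}
We have $\hat y_*=(A_\alpha-\lambda)^{-1}(\hat u_*+\widehat{ay_*})$ and
$\|(A_\alpha-\lambda)^{-1}\|\le\min\{M^{-1},C|k|^{-4}\}$. This gives the bound for
$|k|^4\hat y_*$. Next,
\begin{equation}\label{decay}
|k|^{7/2}|e^{\gamma\dd}\hat y_*|\le C|\hat u_*|+C|k|^{1/2}|e^{\gamma\dd}\widehat{ay_*}| .
\end{equation}
If $\gamma=0$ or $\lambda$ is bounded, \eqref{decay} follows from the resolvent bound.
Otherwise apply \eqref{kern} with $\mu=-\lambda$. In that case
$\{\zeta_+^2,\zeta_-^2\}=\{k^2,-k^2\}$, so
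$\varkappa_\alpha=\gamma_\alpha\ge\max\{\gamma,|k|/3\}$. The term $\widehat{ay_*}$ is
bounded by using that $\dd$ is $1$-Lipschitz. For the term $\hat u_*$, use the
resolvent bound on $G_0$. Outside $G_0$, use the Cauchy--Schwarz inequality and
$|x-x'|\ge\dd(x)+\operatorname{dist}(x',\partial G_0)$ for $x\notin G_0$, $x'\in G_0$.

Multiply \eqref{decay} by $|k|^j$, $j\in\{0,3/2\}$, and take $L^2$ norms. By Step~1,
the last term contributes at most $C\||k|^{j+1/2}e^{\gamma\dd}\hat y_*\|_{L^2}$. This is
finite, because $\gamma$ is bounded for fixed $h$. Its part with large $|k|$ is absorbed
by the left side, and the rest is at most $C\|u_*\|$. The equation then bounds the
term of $\sN$ containing $A_\alpha\hat y_*$, which proves \eqref{Nline}.

\emph{Step 4.} We construct a null pair for $(A_\beta,\tilde a)$.

Apply the multiplier of Lemma~\ref{transfer} to each piece on its line. Denote the
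resulting functions of time by $w,b,e_1,e_2$. By \eqref{inter} and (L),
$w'+A_\beta w=\tilde aw+b+f$ for $t>0$, where
\[
f=\m P(ay_*)-\tilde aw=\m[P,a]y_*+[\m,a]Py_*+(a-\tilde a)\m Py_*-\tilde ae_1 .
\]
Since $h\gamma\le1$, commuting $P$ with a Lipschitz function costs $O(h)$ in the norm
$|e^{\gamma\dd}\cdot|$. Also
$|\m(\lambda)-\m(\lambda')|\le Ch^2|\lambda-\lambda'|(|\m(\lambda)|+|\m(\lambda')|)$.
Using \eqref{gev}, \eqref{filt}, \eqref{err} and the moderation of the weights, we get
\[
\|\varpi e^{\gamma_\beta\dd}\hat f\|_{L^r}
\le C\big\|(h+|\theta||k|^{-3/2})\sN\big\|_{L^r},
\]
with $r=1$ for the layers and $r=2$ for the other two pieces. By \eqref{small} we may
define
\[
f^\circ=\sum_{j\ge0}\big((1-\chi)\tilde a\sS\big)^jf,\qquad w^\circ=\sS f^\circ,\qquad
b^\circ=\sC f^\circ-\chi\tilde aw^\circ .
\]
Then $(w^\circ)'+A_\beta w^\circ=\tilde aw^\circ+b^\circ+f$, and \eqref{S1} gives
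\begin{equation}\label{corr}
\big\||k|^4\hat w^\circ\big\|_{L^r}+\|\hat b^\circ\|_{L^r}
\le C\big\|(h+|\theta||k|^{-3/2})\sN\big\|_{L^r}.
\end{equation}

Thus $w-w^\circ$ is, for $t>0$, a trajectory of $(A_\beta,\tilde a)$ with control
$b-b^\circ$. By \eqref{split}, the sum of the pieces vanishes for $t>\tau$. By (L),
applied to each term of the series, so does the sum of the $(w-w^\circ,b-b^\circ)$.
Its value at $t=0$ and its control on $(0,\tau)$ therefore form a null pair $\tilde p$,
and $\la\tilde p,q\ra=0$. The difference $\tilde p-\J(p-p^\sharp)$ is the sum over
the pieces of
\begin{equation}\label{diff}
\Big(\big((\m-1)Py_*+e_1-w^\circ\big)(0),\ \ (\m-1)Qu_*+e_2-b^\circ\Big).
\end{equation}

\emph{Step 5.} We estimate \eqref{diff}.

On a line $\Re\lambda=\sigma>0$, the inversion formula gives
$|F(0)|+\sigma^{1/2}\|F\|_{L^2(0,\infty)}\le\|\hat F\|_{L^1}$. For a layer,
\eqref{filt}, \eqref{err}, \eqref{Nlayer} and \eqref{corr} show that \eqref{diff} has
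norm at most $C(h\sigma_n^{3/4}+|\theta|)|Y|$. The two largest contributions come from
$e_2$ and $b^\circ$. All the layers together contribute at most
\begin{equation}\label{lsum}
C\big(h\Lambda+|\theta|\Lambda^{1/4}\big)|Y|\|q\|
\end{equation}
to $|\la\J p,q\ra|$.

Consider the other two pieces. On $\Re\lambda=\sigma_*$ we have $1+\gamma_0\ge c|k|$ and
$|k|^{-5/2}\in L^2$. By \eqref{filt}, \eqref{err}, \eqref{Nline} and \eqref{corr}, the
first component of \eqref{diff} and $\|b^\circ\|_{L^2(0,\tau)}$ are at most
$C(h+|\theta|)\|u_*\|$. The transform of $(\m-1)Qu_*+e_2$ is bounded by
$Ch|k|^{3/2}\sN$. In Plancherel's formula, the factor
$|k|^{3/2}\le C(1+|\omega|)^{3/8}$ can be put on either function. Hence
\begin{equation}\label{last}
\Big|\int_0^\tau\la(\m-1)Qu_*+e_2,\psi\ra dt\Big|
\le Ch\min\big\{\|u_*\|_{H^{3/8}}\|\psi\|,\ \|u_*\|\|\psi\|_{H^{3/8}}\big\}.
\end{equation}
For $u_*=-u^\sharp$ this is at most $Ch|Y|\|q\|$. Since $\Lambda\le C\tau^{-4/3}$,
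adding these bounds to \eqref{sharp} and \eqref{lsum} proves \eqref{comp1}.

If $\alpha=\beta=0$, then $e_2=0$. For $u_*=u$, the left side of \eqref{last} tends to
zero with $h$ by dominated convergence. Letting $h\to0$ proves \eqref{comp2}.
\end{proof}

\section{Proof of the regularity estimate}

\begin{lemma}\label{shift}
Let $0<\tau\le T$. On $(0,\tau)$, let $p=(Y,u)$ be null and $q=(g,\psi)$ be dual for
$(A_0,a)$. Suppose that $p-q=(f,\xi)$, where $f\in H_0^2(G)$,
$\xi\in H^1(0,\tau;U_0)$ and $\xi(\tau)=0$. Put $\mathcal R=|f|_{H^2}+\|\xi\|_{H^1}$. Then
\begin{equation}\label{half}
[u]+[\psi]+\|\psi\|_{L^2(0,\tau;H^1(G_0))}\le C\mathcal R,
\end{equation}
and the trajectory $y$ of $p$ satisfies, for $0<\delta\le1$,
\begin{equation}\label{tail}
\int_{(\tau-\delta)_+}^\tau|y|^2dt\le C\delta^3\mathcal R^2
+C\delta\min\{1,\delta/\tau\}^4|Y|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Extend $y,u,\xi$ by zero. By orthogonality, $\|p\|,\|q\|\le\mathcal R$, and so
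$|y(t)|+|\xi(t)|\le C\mathcal R$. The pair $p_\delta=(y(\delta),u(\cdot+\delta))$ is null
for $(A_0,a(\cdot+\delta))$, and $\|p_\delta\|\le C\|p\|$. Since $\la p,q\ra=0$,
\[
\|p-p_\delta\|^2=\big(\|p_\delta\|^2-\|p\|^2\big)+2\la p-q,p-p_\delta\ra-2\la q,p_\delta\ra .
\]
The equation gives
\begin{align*}
\|p_\delta\|^2-\|p\|^2&=\int_0^\delta\big(-2|y_{xx}|^2+2\la ay+u,y\ra-|u|^2\big)dt,\\
\la p-q,p-p_\delta\ra&=\int_0^\delta\big(\la f_{xx},y_{xx}\ra-\la f,ay+u\ra+\la\xi,u\ra\big)dt
+\int_\delta^\infty\la\xi-\xi(\cdot-\delta),u\ra dt .
\end{align*}
By Young's inequality and \eqref{comp2},
\[
\|p-p_\delta\|^2+\frac12\int_0^\delta|u|^2dt
\le C\delta\mathcal R\big(\mathcal R+\tau^{-1/3}\|p\|\big).
\]
If $\tau\le1$, the choice $\delta=\tau$, for which $p_\delta=0$, gives
$\|p\|\le C\tau^{1/2}\mathcal R$. So the right side is always at most
$C\delta\mathcal R^2$. This proves $[u]\le C\mathcal R$, and
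$[\psi]\le[u]+[\xi]\le C\mathcal R$.

On $(0,\tau)\times G_0$ we have $\partial_x^4\psi=\partial_t\psi+a\psi$. Hence $\psi$ is
continuous on $[0,\tau]$ with values in $H^{-4}(G_0)$. Its end values have
$L^2(G_0)$ norm at most $[\psi]$, because so do its averages over short end intervals.
For $\lambda=i\omega$ it follows that
$|\partial_x^4\hat\psi|\le|\omega||\hat\psi|+|\widehat{a\psi}|+2[\psi]$ in $L^2(G_0)$.
Insert this in the interpolation inequality
$|\partial_x\hat\psi|\le C(\rho|\hat\psi|+\rho^{-3}|\partial_x^4\hat\psi|)$ on $G_0$, with
$\rho=(1+|\omega|)^{1/4}$. Integration in $\omega$ completes the proof of \eqref{half}.

For $t\ge0$ write $y=e^{-tA_0}Y+y_F$, where $y_F'+A_0y_F=F:=u+ay$ and $y_F=0$ for
$t\le0$. Plancherel's theorem gives $\|y_F'\|\le\|F\|$ and
$\|\Delta_\delta^2y_F\|\le\delta\|\Delta_\delta F\|$. The first bound and the spectral
theorem give $[y]\le C\|p\|$, so $[F]\le C\mathcal R$. For $(\tau-\delta)_+<t<\tau$ we
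have $y=\Delta_\delta^2y$ and
$|\Delta_\delta^2e^{-tA_0}Y|\le C\min\{1,\delta/\tau\}^2|Y|$. This proves \eqref{tail}.
\end{proof}

We now describe stochastic controls by pairs. Consider a control $(u,v)$ of
\eqref{cont} or \eqref{disc} with state $y$, and put $Y=a_2y+v$. Its \emph{family} $p$
consists of the pairs
\[
\bar p=(y(0),\bar u)\ \text{ on }(0,T),\qquad p^s=(Y(s),u^s)\ \text{ on }(s,T),
\]
with the potential $a_1$. Families carry the inner product
$\la p,q\ra_*=\la\bar p,\bar q\ra+\E\int_0^T\la p^s,q^s\ra ds$.

Since $a_1$ is deterministic, Duhamel's formula and the stochastic Fubini theorem show
that the trajectories of $\bar p$ and $p^s$ are the functions $\bar y$ and $y^s$ of
\eqref{mart}, and that
\begin{equation}\label{yT}
\E|y(T)|^2=|\bar y(T)|^2+\E\int_0^T|y^s(T)|^2ds .
\end{equation}
Conversely, every adapted square integrable family comes from a control: assemble $u$
and $y$ by \eqref{mart}, and put $v=Y-a_2y$. The linear correspondence between
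$(y(0),u,v)$ and $p$ is bounded in both directions, uniformly in $h$. By \eqref{yT},
null controls correspond to families of null pairs. In particular, Lemma~\ref{fast}
shows that $\bu$ and $\bu_{h,\eps}$, $\eps\ge0$, exist and have norm at most $C|y_0|$.

If $L_s$ maps a pair on $(s,T)$ to its terminal state, the orthogonal projection onto
the null pairs is the strong limit of $(\mathrm{Id}+nL_s^*L_s)^{-1}$. It is
deterministic and measurable in $s$, so it acts on adapted families.

\begin{proof}[Proof of Theorem~\ref{reg}]
\emph{Step 1.} We derive the optimality condition.

Let $p$ be the family of $\bu$, and put $F=a_2v$. Let $\zeta^s$ solve
$-\partial_t\zeta^s+A_0\zeta^s=a_1\zeta^s+F^s$ on $(s,T)$ with $\zeta^s(T)=0$, and define
$\bar\zeta$ from $\bar F$ in the same way. Set
\[
q^s=(g^s,\psi^s)=\big(v(s)-\zeta^s(s),\,u^s-\chi\zeta^s\big),\qquad
\bar q=(\bar g,\bar\psi),\quad\bar\psi=\bar u-\chi\bar\zeta,
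\]
where $\la\bar g,Y\ra=-\int_0^T\la\bar\psi,u_Y\ra dt$ for all $Y\in X_0$, with $u_Y$ from
Lemma~\ref{fast}. Let $\bu_1$ be any control with zero initial state, with state $y_1$
and family $p_1$. Writing $v_1=Y_1-a_2y_1$, and evaluating $\E\int_0^T\la F,y_1\ra dt$
by \eqref{mart} and the equations for $\bar\zeta$ and $\zeta^s$, we find
\begin{equation}\label{opt}
\la\bu,\bu_1\ra=\la q,p_1\ra_* .
\end{equation}
By minimality, this vanishes when $\bu_1$ is a null control. Taking $\bar p_1=0$ and
for $p_1^s$ the projection of $q^s$ onto the null pairs shows that $q^s$ is dual for
almost every $s$, almost surely. Likewise, $\bar q$ is orthogonal to the null pairs with
zero datum. It is orthogonal to every $(Y,u_Y)$ by definition, so it is dual.

\emph{Step 2.} We apply Lemma~\ref{shift}.

Put $\tau=T-s$. We have
\begin{equation}\label{pq}
p^s-q^s=\big(a_2(s)y(s)+\zeta^s(s),\,\chi\zeta^s\big).
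\end{equation}
By (H2) and maximal regularity, Lemma~\ref{shift} applies with
$\mathcal R_s\le C(|y(s)|_{H^2}+\|F^s\|)$. The energy estimate for \eqref{cont} gives
$\E\int_0^T\mathcal R_s^2ds\le C|y_0|^2$. For the mean, apply the lemma to $\bar q$ and
the null pair $(0,\bar u-u_{y_0})$. Their difference is
$(-\bar g,\chi\bar\zeta-u_{y_0})$, so $\mathcal R\le C|y_0|$ by Lemma~\ref{dual}. The
proof of \eqref{tail} uses only the bounds for $[u]$ and $\|p\|$, so \eqref{tail} also
holds for $\bar p$, with $\mathcal R=C|y_0|$.

\emph{Step 3.} We prove the decay at $t=T$.

Let
\[
\mathcal Y(\delta)=\E\int_{T-\delta}^T|y|^2dt,\quad
\mathcal V(\delta)=\E\int_{T-\delta}^T|v|^2dt,\quad
\mathcal X(\delta)=\E\int_{T-\delta}^T\big(\|p^s\|^2+\|q^s\|^2\big)ds .
\]
All three are at most $C|y_0|^2$. Orthogonality and \eqref{pq} give
$\|p^s\|^2+\|q^s\|^2\le C(|y(s)|^2+\tau\|F^s\|^2)$. By \eqref{mart}, therefore,
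$\mathcal X\le C\mathcal Y+C\delta\mathcal V$. Also
$\mathcal V\le C(\mathcal X+\mathcal Y)$, because $v=Y-a_2y$. Thus
$\mathcal X+\mathcal V\le C\mathcal Y$ for small $\delta$. On the other hand,
\eqref{tail} gives
\[
\mathcal Y(\delta)\le C\delta^3|y_0|^2
+C\delta\,\E\int_0^T\min\{1,\delta/\tau\}^4|Y(s)|^2ds .
\]
Suppose that $\mathcal X(\delta)\le C\delta^n|y_0|^2$ for all $\delta$, with
$n\in\{0,1,2\}$. A dyadic decomposition in $\tau$ then yields
$\mathcal Y(\delta)\le C\delta^{n+1}|y_0|^2$. Starting from $n=0$, three iterations give
$\mathcal X+\mathcal Y+\mathcal V\le C\delta^3|y_0|^2$. Since $8/3<3$, combining this with
Step~2 gives
\begin{equation}\label{all}
\|\bar q\|^2+[\bar u]^2+[\bar\psi]^2
+\E\int_0^T\Big(\tau^{-8/3}\big(\|p^s\|^2+\|q^s\|^2\big)+[u^s]^2+[\psi^s]^2\Big)ds
\le C|y_0|^2 .
\end{equation}
Finally, $u^s=\psi^s+\chi\zeta^s$, $\bar u=\bar\psi+\chi\bar\zeta$ and
$v(s)=g^s+\zeta^s(s)$. The $H^1$ bounds follow from \eqref{half}, Lemma~\ref{dual} and
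\eqref{all}.
\end{proof}

\section{Proof of the convergence result}

\begin{proof}[Proof of Theorem~\ref{main}]
For the upper bound we may take $|y_0|=1$. Let $p,q$ be the families of Section~4,
and put $\bu^h=(J_h^*u,I_h^*v)$.

\emph{Step 1.} We compare the states for $\{\alpha,\beta\}=\{0,h\}$.

Let $y_\alpha$ be the trajectory of an arbitrary pair $(Y_1,u_1)$, and $y_\beta$ that of
$\J(Y_1,u_1)$, with the same potential. Let $w'+A_\beta w=Qu_1+P(ay_\alpha)$ and
$w(0)=PY_1$. On the line $\Re\lambda=-\mu_0$, the function $|\lambda|^{-3/4}$ is bounded
and square integrable. So \eqref{R2}, with $\rho=0$, and Plancherel's theorem give
$\|Py_\alpha-w\|\le Ch\|(Y_1,u_1)\|$. Since $\|[P,a]\|\le Ch$, Gronwall's inequality
gives the same bound for $\|Py_\alpha-y_\beta\|$. Applying this to every pair of a
family, and using $\|[P,a_2]\|\le Ch$, we obtain the following.
\begin{itemize}
\item[(S)] If the control $(u_1,v_1)$ has family $p_1$, then the control of the other
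system with family $\J p_1$ is within $Ch\|p_1\|_*$ of $(Qu_1,Pv_1)$.
\end{itemize}

\emph{Step 2.} We find a discrete null control near $\bu^h$.

Take $(\alpha,\beta)=(0,h)$. The distance from a pair to the null pairs is the supremum
of its products with dual pairs of norm one. By \eqref{comp1} with $\theta=0$ and
\eqref{all}, projecting every pair of $\J p$ onto the null pairs changes this family by
at most $Ch$. This moves the initial state by at most $Ch$, and we restore it by adding
a null pair from Lemma~\ref{fast}. By (S), the result is a null control $\tilde\bu$ of
\eqref{disc} with
\begin{equation}\label{prim}
\|\tilde\bu-\bu^h\|\le Ch .
\end{equation}

\emph{Step 3.} We show that $\bu^h$ is almost optimal.

Let $\be$ be any discrete control, with zero initial state, state $y_e$ and family $p_e$.
We claim that, for $0<\delta\le1$,
\begin{equation}\label{dualest}
|\la\bu^h,\be\ra|\le C\big(h+\delta^{1/2}\big)
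\Big(\|\be\|+e^{C_2\delta^{-1/3}}\big(\E|y_e(T)|^2\big)^{1/2}\Big).
\end{equation}
Take $(\alpha,\beta)=(h,0)$. By (S) and \eqref{opt},
$\la\bu^h,\be\ra=\la q,\J p_e\ra_*+O(h\|\be\|)$. Use Lemma~\ref{fast} on $(T,T+\delta)$
to extend every pair of $p_e$ to a null pair ending at $T+\delta$. By \eqref{yT}, the
norm of the new family $\tilde p_e$ is at most $C$ times the last factor in
\eqref{dualest}. If $q$ is extended by zero, then
$\la q,\J p_e\ra_*=\la q,\J\tilde p_e\ra_*$.

By Lemma~\ref{dual}, $q^s=(z(s),\chi z)$, with $z$ defined on $(-\infty,T)$. The pair
$q^s_\delta=(z(s-\delta),\psi^s_\delta)$, where $\psi_\delta^s=\chi z(\cdot-\delta)$, is
dual on $(s,T+\delta)$ for the potential $a_1(\cdot-\delta)$. This is clear if
$z(T)\in X_0$, and follows in general by taking limits. On $(s-1,s)$ we have
$|z|\le C|g^s|$ and $\|z'\|\le C|g^s|_{H^2}\le C\tau^{-2/3}\|q^s\|$. Hence
\[
\|q^s_\delta\|\le C\|q^s\|,\qquad
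\delta^{-1/2}\|q^s_\delta-q^s\|+\|\psi^s_\delta\|_{H^{3/8}}
\le C\big(\tau^{-2/3}\|q^s\|+[\psi^s]\big).
\]
Apply \eqref{comp1} to $\tilde p_e^{\,s}$ and $q^s_\delta$, on an interval of length
$\tau+\delta$ and with $\theta=-\delta$. We obtain
\[
|\la q^s,\J\tilde p_e^{\,s}\ra|\le C\big(h+\delta^{1/2}\big)
\big(\tau^{-4/3}\|q^s\|+[\psi^s]\big)\|\tilde p_e^{\,s}\| .
\]
The same holds for the means. The Cauchy--Schwarz inequality and \eqref{all} give
\eqref{dualest}.

\emph{Step 4.} We prove \eqref{rate}.

Take $\be=\tilde\bu-\bu_{h,\eps}$. The Euler equation for $\bu_{h,\eps}$ gives
$\la\bu_{h,\eps},\be\ra=\eps^{-1}\E|y_e(T)|^2\ge0$ if $\eps>0$, and
$\la\bu_{h,0},\be\ra=0$. Minimality gives
$\E|y_e(T)|^2\le\eps\|\tilde\bu\|^2\le C\eps$. By \eqref{prim} and \eqref{dualest},
\[
\|\be\|^2\le\la\tilde\bu,\be\ra\le C\big(h+\delta^{1/2}\big)
\big(\|\be\|+e^{C_2\delta^{-1/3}}\eps^{1/2}\big).
\]
If $\eps=0$, let $\delta\to0$. If $\eps>0$ is small, take
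$\delta=(4C_2/|\ln\eps|)^3$, so that
$e^{C_2\delta^{-1/3}}\eps^{1/2}=\eps^{1/4}\le C\delta^{1/2}$. For the remaining $\eps$,
use $\|\be\|\le C$. In all cases,
\[
\|\bu_{h,\eps}-\bu^h\|\le C\big(h+|\ln\eps|^{-3/2}\big).
\]
The maps $\iota_h$ are uniformly bounded. By Poincar\'e's inequality on intervals of
length $O(h)$ and the $H^1$ bounds of Theorem~\ref{reg},
$\|\iota_h\bu^h-\bu\|\le Ch$. This proves \eqref{rate}.

\emph{Step 5.} We prove the lower bound.

Let $a_1=a_2=0$ and $y_0\ne0$. Then $\bar u\ne0$, because $e^{-TA_0}y_0\ne0$. Moreover
$\bar u=\bar\psi=\chi z$, where $z'=A_0z$ on $(-\infty,T)$. Suppose that $\partial_x\bar u$
vanished on $(0,T)\times G_0$. Then $\chi z$ would be constant on $(0,T)$, hence on
$(-\infty,T)$ by analyticity. This is impossible, since $z(t)\to0$ as $t\to-\infty$.

For $f\in H^1(G_0)$, the distance from $f$ to the functions that are constant on the
cells of $\iota_h$ equals $h|f'|/\sqrt{12}+o(h)$. The mean of $\iota_hu_{h,\eps}(t)$ is
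such a function. By Jensen's inequality and Fatou's lemma,
\[
\liminf_{h\to0}\ \inf_\eps\ h^{-1}\|\iota_h\bu_{h,\eps}-\bu\|
\ge\frac1{\sqrt{12}}\|\partial_x\bar u\|_{L^2((0,T)\times G_0)}>0 .\qedhere
\]
\end{proof}

\end{document}
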